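# THE GRAINS OF A COMPATIBLE MEASURE

Claude

*Autonomous unpublished manuscript*

A prior $\tilde\mu$ is used to forecast a finite-valued process whose true law is $\mu$. Lehrer and Smorodinsky (1996a) showed that if $\tilde\mu$ is diffused around $\mu$, then the likelihood ratio decays subexponentially, and that such decay makes the forecasts accurate outside a sparse set of periods. We ask when the first implication can be reversed. It can be reversed for all priors if and only if almost every path of $\mu$ has positive lower entropy. In that case, discarding an arbitrarily small part of a prior with subexponential likelihood ratio leaves a grain that weakly merges to $\mu$. For true measures whose transition probabilities are bounded away from zero, we find the least eventual forecast error of a grain. We also show that one grain weakly merges to a whole learnable set of such measures, provided that their likelihood ratios obey a common subexponential bound.

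*Key words.* Merging of opinions, almost weak merging, grain, diffused prior, entropy.

**1. Introduction.** Symbols from a finite alphabet are drawn one at a time according to a measure $\mu$. An agent who holds a prior $\tilde\mu$ observes them and forecasts the next one. If $\mu$ is absolutely continuous with respect to $\tilde\mu$, the theorem of Blackwell and Dubins (1962) implies that the forecast errors tend to zero. Kalai and Lehrer (1994) call this conclusion weak merging.

Lehrer and Smorodinsky (1996a) gave two conditions that do not require absolute continuity. The first concerns the structure of the prior. A *grain* of $\tilde\mu$ is a component of positive weight in some representation of $\tilde\mu$ as a mixture. The prior is *diffused* around $\mu$ if, for every $\varepsilon>0$, it has a grain whose transition probabilities along the realized path are eventually within a factor $1\pm\varepsilon$ of the true ones. The second condition concerns performance. The prior *accommodates* $\mu$ if the $n$th root of the likelihood ratio tends to 1. They proved that

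$$\text{diffused}\ \Longrightarrow\ \text{accommodating}\ \Longrightarrow\ \text{almost weakly merging},$$

where the last property means that the errors tend to zero along a set of periods of density one.

Diffusion looks much stronger than accommodation. It asks for components that are nearly right at *every* late period. An accommodating prior may make gross errors infinitely often, and it need not be presented as a mixture at all. Must it nevertheless contain such components?

Our main result, Theorem 1, shows that the answer is decided by the entropy of the truth. Every accommodating prior is diffused around $\mu$ if and only if almost every path has positive lower entropy. When this holds, a single grain serves for all $\varepsilon$, and its weight can be as close to 1 as we wish. The sparse surprises allowed by almost weak merging can then be blamed on an arbitrarily small part of the prior.

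Theorem 2 determines, under a weaker entropy assumption, which priors have a weakly merging grain. Theorem 3 is quantitative. When the true transition probabilities are bounded away from zero, the exponential decay rate of the likelihood ratio equals the least eventual bound on the one-step error of a grain. Subexponential rates have a similar meaning. All three results rest on Theorem 4, which identifies the forecasts that a grain can make on a null set of the prior.

The earlier results closest to ours go from the likelihood ratio to time averages of errors. Ryabko and Hutter (2006) prove such results for the Kullback–Leibler error. They also show that no lower bound on the likelihood ratio that tends to zero ensures weak merging of the prior itself (see also Leike 2016, Chapter 3). Kalai and Lehrer (1994) obtain weak merging by assuming that the one-step likelihood ratios tend to 1. Theorem 1 produces this stronger hypothesis, inside the prior, from the condition on $n$th roots. Ryabko (2010) and Noguchi (2015) study when *some* prior learns a given set of measures, whereas we look for the learner within a prescribed prior. The sensitivity of Bayesian conclusions to small changes of the prior is familiar in other settings (e.g., Owhadi, Scovel and Sullivan 2015). Here mass may only be removed. We know of no earlier converse to the first implication above.

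Section 2 contains the definitions, Theorems 1–4 and examples, and §3 contains the proofs. The grains in Theorems 1–3 depend on $\mu$. Section 4 asks when one grain can serve many true measures.

**2. Definitions and main results.** Let $A$ be an alphabet of $K$ symbols, $2\le K<\infty$, and let $\Omega=A^{\mathbb N}$. A *history* is a finite word $x$, and $[x]$ is the set of paths that begin with $x$. The first $n$ symbols of $\omega$ form the history $\omega^n$. For a probability measure $\lambda$ we write $\lambda(x)=\lambda([x])$. Its forecast for period $n$ is the distribution

$$\lambda_n(a)=\lambda(\omega^{n-1}a)/\lambda(\omega^{n-1}),\qquad a\in A.$$

Forecasts are compared in total variation, $\|p-q\|=\max_{S\subseteq A}|p(S)-q(S)|$. Unless another measure is named, "a.s.", "a.e." and $\mathbb E$ refer to $\mu$. Throughout, $\delta\in(0,1)$.

A *prior* is a probability measure $\lambda$ such that $\lambda(x)>0$ whenever $\mu(x)>0$, so that its forecasts are a.s. defined. For a prior $\lambda$ put

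$$L_n(\lambda)=\log\frac{\mu(\omega^n)}{\lambda(\omega^n)}.$$

DEFINITION 1. A prior $\lambda$ *weakly merges* to $\mu$ if $\|\lambda_n-\mu_n\|\to0$ a.s. It *accommodates* $\mu$ if $L_n(\lambda)/n\to0$ a.s.

The second term is from Lehrer and Smorodinsky (1996b).

REMARK 1. Theorem 1 of Lehrer and Smorodinsky (1996a) assumes only that $\limsup L_n/n\le0$ along a set of periods of density one. This is equivalent to accommodation. Indeed, $e^{-L_n}$ is a positive supermartingale, so $L_n$ is a.s. bounded below. By the maximal inequality and the Borel–Cantelli lemma, a.s. $L_n\le L_m+2\log n$ for all large $n$ and all $m\ge n$. Finally, a set of density one meets $[n,2n]$ for all large $n$.

DEFINITION 2. A probability measure $\lambda$ is a *grain* of $\tilde\mu$ of *weight* $\alpha\in(0,1]$ if $\alpha\lambda\le\tilde\mu$.

A grain of weight $1-\delta$ is within $\delta$ of $\tilde\mu$ in total variation. It is the agent's posterior after an outside signal that he expected with probability $1-\delta$. If a grain $\lambda$ of weight $\alpha$ is a prior, then

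$$L_n(\tilde\mu)\le L_n(\lambda)+\log(1/\alpha).\tag{1}$$

DEFINITION 3. A prior $\lambda$ is an *$\varepsilon$-perturbation* of $\mu$ if a.s.

$$\left|\frac{\lambda_n(\omega_n)}{\mu_n(\omega_n)}-1\right|<\varepsilon\quad\text{for all large }n.\tag{2}$$

It is a *vanishing perturbation* if this holds for every $\varepsilon>0$. The prior $\tilde\mu$ is *diffused* around $\mu$ if, for every $\varepsilon>0$, one of its grains is an $\varepsilon$-perturbation.

A vanishing perturbation weakly merges to $\mu$ (Kalai and Lehrer 1994; see Lemma 1 below).

DEFINITION 4. Let $I_n=-\log\mu(\omega^n)$. The path $\omega$ has *positive entropy* if $\liminf I_n/n>0$, and *zero entropy* otherwise.

If $\mu$ is stationary and ergodic, $I_n/n$ converges a.s. to the entropy rate of $\mu$. No stationarity is assumed below.

THEOREM 1. *The following properties of $\mu$ are equivalent.*

(i) *Almost every path has positive entropy.*

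(ii) *Every prior that accommodates $\mu$ is diffused around $\mu$.*

(iii) *Every prior that accommodates $\mu$ has, for every $\delta$, a grain of weight $1-\delta$ that is a vanishing perturbation of $\mu$.*

COROLLARY 1. *Suppose that almost every path has positive entropy. Then the priors that accommodate $\mu$, the priors diffused around $\mu$, and the countable mixtures of vanishing perturbations of $\mu$ form the same set.*

Weak merging asks less than a vanishing perturbation does, because it tolerates large relative errors on improbable symbols. Following Huttegger, Walsh and Zaffora Blando (2025), call a path *mild* if $\liminf\mu_n(\omega_n)>0$. The next theorem shows that only mild paths restrict the prior.

THEOREM 2. *Suppose that almost every mild path has positive entropy. The following properties of a prior $\tilde\mu$ are equivalent.*

(i) *Some grain of $\tilde\mu$ weakly merges to $\mu$.*

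(ii) *For every $\delta$, some grain of weight $1-\delta$ weakly merges to $\mu$.*

(iii) *$L_n(\tilde\mu)/n\to0$ on almost every mild path.*

*If the supposition fails, some prior accommodates $\mu$ and has no weakly merging grain.*

EXAMPLE 1. Let $\mu$ be the law of independent binary symbols with $\mu(\omega_n=1)=1/(n+1)$. Almost no path is mild, so *every* prior has a weakly merging grain of weight $1-\delta$. This includes the fair coin, whose own errors tend to $1/2$.

REMARK 2. Corollary 2 of Lehrer and Smorodinsky (1996a) asserts that a prior with a weakly merging grain almost weakly merges. Ryabko and Hutter (2006) state the case of weight $1/2$ as a conjecture. By Example 1, both statements are false without a further assumption. The proof of that corollary carries the inequality $\tilde\mu\ge\alpha\lambda$ over to products of truncated transition probabilities, where it need not hold. Both statements are true when almost every path is mild, since our proof of (i) ⇒ (iii) makes no use of entropy.

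Call $\mu$ *nondegenerate* if there is $c>0$ such that $\mu(xa)\ge c\,\mu(x)$ for all $x$ and $a$. For such $\mu$ we measure the error of a prior by

$$\operatorname{err}_n(\lambda)=\sum_a\mu_n(a)\log\frac{\mu_n(a)}{\lambda_n(a)}.$$

THEOREM 3. *Let $\mu$ be nondegenerate and let $\tilde\mu$ be a prior. Let $d_n\in(0,1]$ be numbers with $D_n=d_1+\dots+d_n\to\infty$, and put $r(\omega)=\limsup L_n(\tilde\mu)/D_n$.*

(i) *Every prior $\lambda$ that is a grain of $\tilde\mu$ satisfies $\limsup\operatorname{err}_n(\lambda)/d_n\ge r$ a.s.*

(ii) *Suppose that $r<\infty$ a.s., and that either $d_n\equiv1$ or $\mu\perp\tilde\mu$. Then for every $\delta$ some grain $\lambda$ of weight $1-\delta$ is a prior and satisfies $\operatorname{err}_n(\lambda)/d_n\to r$ a.s.*

Part (i) is a form of the familiar relation between the likelihood ratio and the sum of the errors. The new assertion is (ii), by which a grain can spread this sum over time according to a given schedule. For $d_n\equiv1$ we get, whenever the left side is a.s. finite,

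$$\limsup_n\frac1n\log\frac{\mu(\omega^n)}{\tilde\mu(\omega^n)}=\min_{\lambda\text{ a grain of }\tilde\mu}\ \limsup_n\operatorname{err}_n(\lambda).$$

Here the minimum is in the almost sure order, and it is attained by one grain on almost all paths.

EXAMPLE 2. Let $\mu$ be the fair coin. Let $\tilde\mu$ forecast $1/2$, except at the periods $1,4,9,\dots$, where it gives the symbol 1 probability $0.9$. Then $\mu\perp\tilde\mu$ and $L_n(\tilde\mu)/\sqrt n\to\log(5/3)$. By Theorem 1 this product measure is diffused around $\mu$. By Theorem 3 it has a grain of weight $0.99$ whose error is asymptotic to $\log(5/3)/(2\sqrt n)$, at the squares as at all other periods. No grain achieves a smaller constant.

Now let $\mu$ be concentrated on $(1,1,\dots)$. Let $\tilde\mu$ be sure of the symbol 1 except at the squares, where it gives it probability $0.9$. This prior also accommodates $\mu$, but it is not diffused. Each of its grains must be exactly right between the squares, and so must bear the whole loss of likelihood at the squares.

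The last result of this section involves no true measure.

DEFINITION 5. Suppose that $\nu(\omega^n)>0$ for all $n$. We say that $\lambda$ *imitates* $\nu$ along $\omega$ if $\lambda(\omega^n)>0$ for all $n$ and $\lambda_n=\nu_n$ for all large $n$. We say that $\tilde\mu$ *dominates* $\nu$ along $\omega$ if, for some $C<\infty$,

$$\nu(\omega^na)\le C\tilde\mu(\omega^na)\quad\text{for all }a\in A\text{ and all large }n.$$

If a grain $\lambda$ of $\tilde\mu$ imitates $\nu$ along $\omega$, then $\nu(\omega^na)$ is eventually a fixed multiple of $\lambda(\omega^na)$. Domination is therefore necessary for imitation. On a null set of $\tilde\mu$ it is also sufficient.

THEOREM 4. *Let $\tilde\mu$ and $\nu$ be probability measures, and let $\tilde\mu(E)=0$. For every $\delta$ there is a grain $\lambda$ of $\tilde\mu$, of weight $1-\delta$, with the following properties.*

(i) *It imitates $\nu$ along every $\omega\in E$ along which $\tilde\mu$ dominates $\nu$.*

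(ii) *For $\tilde\mu$-a.e. $\omega$ such that $\nu(\omega^n)>0$ for all $n$, either $\lambda$ imitates $\nu$ along $\omega$, or $\lambda(\omega^n)/\tilde\mu(\omega^n)$ has a positive finite limit.*

**3. Proofs.** The letter $C$ denotes a finite quantity that may depend on $\omega$, but not on the period, and may change from line to line. The point mass at $a\in A$ is $\mathbf 1_a$. For a set $B$ of nonempty histories put

$$\sigma_n^B=\sum_{j\le n}\mu_j\{a:\omega^{j-1}a\in B\},\qquad \sigma^B=\lim_n\sigma_n^B.$$

We use three standard facts. For the first two see Hall and Heyde (1980, Chapter 2).

(F1) Almost surely, $\omega^n\in B$ for only finitely many $n$ if and only if $\sigma^B<\infty$.

(F2) Let $\xi_n$ be square-integrable martingale differences, and let $b_n\uparrow\infty$ be positive numbers. Then $\sum_{j\le n}\xi_j=o(b_n)$ a.e. on the event $\sum_n\mathbb E(\xi_n^2\mid\omega^{n-1})/b_n^2<\infty$.

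(F3) If $X_n\to0$ a.e. on an event $G$, there are numbers $\eta_n\in(0,1/2]$, $\eta_n\downarrow0$, such that a.e. on $G$ we have $|X_n|\le\eta_n$ for all large $n$.

For (F3), choose $n_1<n_2<\cdots$ with $\mu(G\cap\{\sup_{n\ge n_k}|X_n|>2^{-k}\})\le2^{-k}$, and let $\eta_n=2^{-k}$ on $[n_k,n_{k+1})$.

Our first lemma collects known tools. Part (ii) is the Hellinger argument of Kabanov, Liptser and Shiryaev (1977) and Vovk (1987). Part (iii) is a local form of the result of Kalai and Lehrer (1994).

LEMMA 1. *Let $\lambda$ and $\tilde\mu$ be priors.*

(i) *If $X_n>0$ is a function of $\omega^n$, then a.s. $\prod_{j\le n}X_j\le C\prod_{j\le n}\mathbb E(X_j\mid\omega^{j-1})$.*

(ii) *Almost surely, $L_n(\lambda)\ge\sum_{j\le n}\|\lambda_j-\mu_j\|^2-C$.*

(iii) *On almost every path with $\lambda_n(\omega_n)/\mu_n(\omega_n)\to1$, we have $\|\lambda_n-\mu_n\|\to0$.*

(iv) *If $\mu$ is nondegenerate and a.s. $\lambda(\omega^n)\le\tilde\mu(\omega^n)$ for all large $n$, then $\tilde\mu$ dominates $\lambda$ along almost every path.*

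PROOF. The ratio of the products in (i) is a positive martingale, and so is a.s. bounded. For (ii), take $X_j=(\lambda_j(\omega_j)/\mu_j(\omega_j))^{1/2}$ in (i), and use

$$\sum_a\sqrt{p(a)q(a)}\le(1-\|p-q\|^2)^{1/2}\le e^{-\|p-q\|^2/2}.$$

For (iii), note that $\|\lambda_n-\mu_n\|\le\varepsilon+\mu_n\{a:\lambda_n(a)<(1-\varepsilon)\mu_n(a)\}$. By (F1), for each rational $\varepsilon>0$ the last term is summable on almost every path in question. For (iv), apply (F1) to $B=\{x:\lambda(x)>\tilde\mu(x)\}$. The nonzero terms of $\sigma^B$ are bounded away from zero, so there are only finitely many. □

The next proof builds a martingale from open covers of a null set, an idea that goes back to Ville (1939).

PROOF OF THEOREM 4. On histories with $\tilde\mu(x)>0$, put $R(x)=\nu(x)/\tilde\mu(x)$. On these histories we construct a function $h$ with values in $[0,1]$ such that

$$h(\varnothing)=1-\delta,\qquad h(x)\tilde\mu(x)=\sum_ah(xa)\tilde\mu(xa),\tag{3}$$

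where $\tilde\mu$-null histories contribute zero. Both $h\tilde\mu$ and $(1-h)\tilde\mu$ then extend to measures. Hence

$$\lambda(x)=h(x)\tilde\mu(x)/(1-\delta)\tag{4}$$

defines a grain of weight $1-\delta$.

The construction proceeds in rounds, the first of which starts at the empty history. Suppose that round $k$ starts at $x$, with $0<h(x)<1$. Choose an open set $U$ such that

$$E\cap[x]\subseteq U\subseteq[x],\qquad\tilde\mu(U\mid x)\le\min\{1/2,\,1-h(x)\}.$$

Write $U$ as a disjoint union of cylinders $[y]$, $y\in Y$. Each $y$ is longer than $x$. For each $y\in Y$ with $\tilde\mu(y)>0$, choose $\kappa_y\in(0,1/k)$ with $\kappa_yR(y)\le h(x)$.

Let $f$ equal $\kappa_yR(y)$ on each such $[y]$, and a constant $b$ on $[x]\setminus U$. Choose $b$ so that the $\tilde\mu$-mean of $f$ on $[x]$ is $h(x)$. Then

$$0<h(x)\le b\le\frac{h(x)}{1-\tilde\mu(U\mid x)}\le1.$$

For every extension $z$ of $x$ with no proper prefix in $Y$, let $h(z)$ be the $\tilde\mu$-mean of $f$ on $[z]$. In particular, $h(y)=\kappa_yR(y)$.

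Now continue from $z=y$. As long as

$$\nu(za)\le k\tilde\mu(za)\quad\text{for all }a\in A,\tag{5}$$

put $h(za)=\kappa_yR(za)<1$ and proceed from each $za$. This respects (3), because under (5) a $\tilde\mu$-null successor is also $\nu$-null. At the first $z$ where (5) fails, start round $k+1$. There $\nu(z)>0$, so $0<h(z)<1$, as required.

A path along which $\tilde\mu$ is positive is of one of three types:

(a) in some round it lies outside $U$;

(b) in some round it enters $U$ and satisfies (5) forever;

(c) it passes through all the rounds.

On a path of type (b) we have $\lambda(\omega^na)=\kappa_y\nu(\omega^na)/(1-\delta)$ for all $a$ and all large $n$. So $\lambda$ imitates $\nu$ there, provided that $\nu$ is positive along the path.

Let $\omega\in E$ be a path along which $\tilde\mu$ dominates $\nu$. Both measures are positive along it, and it is not of type (a). It is not of type (c) either, because round $k+1$ starts at a history of length at least $k$ where (5) fails. This proves (i).

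Each round is completed with conditional $\tilde\mu$-probability at most $1/2$, so type (c) is $\tilde\mu$-null. On $\tilde\mu$-almost every path of type (a), martingale convergence gives $h(\omega^n)\to b>0$. This proves (ii). □

LEMMA 2. *Let $\tilde\mu$ and $\nu$ be priors such that $\tilde\mu$ dominates $\nu$ along almost every path. For every $\delta$ there is a prior $\lambda$, which is a grain of $\tilde\mu$ of weight $1-\delta$, such that a.s. either $\lambda$ imitates $\nu$ or $\lambda_n(\omega_n)/\mu_n(\omega_n)\to1$. If $\mu\perp\tilde\mu$, the first alternative holds a.s.*

PROOF. By the Lebesgue decomposition there is a $\tilde\mu$-null set $E$ outside which $\mu$ is absolutely continuous with respect to $\tilde\mu$. Almost everywhere outside $E$, the ratio $\mu(\omega^n)/\tilde\mu(\omega^n)$ has a positive finite limit. Apply Theorem 4 to $E$. Almost surely, either $\lambda$ imitates $\nu$, or $\omega\notin E$ and $\lambda(\omega^n)/\mu(\omega^n)$ has a positive finite limit. In the second case the one-step ratios tend to 1. In both cases $\lambda$ is positive along $\omega$, so $\lambda$ is a prior. If $\mu\perp\tilde\mu$, then $\mu(E)=1$. □

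It now suffices to find accurate forecasts that lose likelihood at least as fast as $\tilde\mu$ does. There are two ways to lose it. The first is to make a small error in each of many uncertain periods.

PROPOSITION 1. *Let $\tilde\mu$ be a prior. Suppose that almost every path in an event $G$ has positive entropy and satisfies $L_n(\tilde\mu)/n\to0$. Then there is a prior $\nu$ such that, along almost every path in $G$, $\tilde\mu$ dominates $\nu$ and $\nu_n(\omega_n)/\mu_n(\omega_n)\to1$.*

PROOF. For a distribution $p$ on $A$, let $H(p)$ be its entropy and let $v(p)=1-\max_ap(a)$. Since $\sum_ap(a)\log^2p(a)\le K$, (F2) gives $I_n=\sum_{j\le n}H(\mu_j)+o(n)$ a.s. The continuous function $H$ vanishes where $v$ does. So for every $\gamma>0$ there is $M$ with $H\le\gamma+Mv^2$. It follows that

$$\liminf_n\frac1n\sum_{j<n}v(\mu_j)^2>0\quad\text{a.e. on }G.\tag{6}$$

By (F3), choose $\eta_n\downarrow0$ such that a.e. on $G$ we eventually have $L_n(\tilde\mu)\le n\eta_n$. Put $\varepsilon_n=\eta_n^{1/4}$. Define a prior $q$ by

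$$q_n=(1-\varepsilon_n)\mu_n+\varepsilon_n\mathbf 1_{a_n},$$

where $a_n$ is a most likely symbol under $\mu_n$. Then $(1-\varepsilon_n)\mu_n\le q_n\le(1+K\varepsilon_n)\mu_n$ and $\|q_n-\mu_n\|=\varepsilon_nv(\mu_n)$. By Lemma 1(ii) and (6), a.e. on $G$ and for all large $n$,

$$L_{n-1}(q)\ge\sqrt{\eta_n}\sum_{j<n}v(\mu_j)^2-C\ge n\eta_n-C.\tag{7}$$

Domination also concerns symbols that do not occur, so we trim $q$. For a history $x$ of length $n$ with $\mu(x)>0$, let

$$w(x)=\min\{1,\ e^{n\eta_n}\tilde\mu(x)/\mu(x)\}>0.$$

Let $w(x)=1$ if $\mu(x)=0$. Define the prior $\nu$ by $\nu_n(a)=q_n(a)w(\omega^{n-1}a)/z_n$, where $z_n\in(0,1]$ is the normalizing factor.

Almost everywhere on $G$ we eventually have $w(\omega^n)=1$. Also,

$$1-z_n\le(1+K)\,\mu_n\{a:w(\omega^{n-1}a)<1\}.$$

By (F1), therefore, $\prod_nz_n>0$ a.e. on $G$. On these paths $\nu_n(\omega_n)/\mu_n(\omega_n)\to1$, and for every $a$,

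$$\begin{aligned}\nu(\omega^{n-1}a)&\le C\,q(\omega^{n-1})\,\mu_n(a)\,w(\omega^{n-1}a)\\&=C\,e^{-L_{n-1}(q)}\mu(\omega^{n-1}a)\,w(\omega^{n-1}a)\\&\le C\,e^{n\eta_n-L_{n-1}(q)}\,\tilde\mu(\omega^{n-1}a).\end{aligned}$$

Now (7) gives domination. □

The second way is to underestimate improbable symbols drastically.

PROPOSITION 2. *For every prior $\tilde\mu$ there is a prior $\nu$ that weakly merges to $\mu$ and is dominated by $\tilde\mu$ along almost every path that is not mild.*

PROOF. Choose $0=n_1<n_2<\cdots$ so that, for each $k$,

$$\mu\bigl(\omega\text{ is not mild, and }\mu_n(\omega_n)>1/(2Kk)\text{ for all }n\in(n_k,n_{k+1}]\bigr)\le2^{-k}.$$

For $n\in(n_k,n_{k+1}]$, call the symbol $a$ *rare* if $\mu_n(a)\le1/(2Kk)$. Let $t_k>0$ be the least value of $\tilde\mu(x)$ over histories of length at most $n_{k+2}$ with $\mu(x)>0$. Obtain $\nu_n$ from $\mu_n$ by multiplying the probabilities of rare symbols by $t_k$ and normalizing. The rare symbols have total $\mu_n$-probability at most $1/(2k)$. Hence $\|\nu_n-\mu_n\|\le1/(2k)$, and $\nu_n(a)\le t_k$ for every rare $a$.

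On almost every path that is not mild, a rare symbol occurs in $(n_k,n_{k+1}]$ for all large $k$. Take such a $k$, and let $n_{k+1}\le n<n_{k+2}$. If $\mu(\omega^na)>0$, then $\nu(\omega^na)\le t_k\le\tilde\mu(\omega^na)$. Otherwise $\nu(\omega^na)=0$. □

We turn to the necessity of positive entropy. The difficulty is that (2) restricts only the realized symbols. A perturbation may lose likelihood by shifting mass to histories that are visited only finitely often, and an accommodating prior need not be able to suppress all such sets of histories at once. The next lemma finds one set that it is enough to suppress.

Call $B$ *negligible* if $\sigma^B<\infty$ a.s. Let $Z$ be the set of paths of zero entropy, and put

$$N_n^B=\#\{(j,a):j\le n,\ \omega^{j-1}a\in B\}\le Kn.$$

LEMMA 3. *There are a negligible set $B$ and numbers $\gamma_n\downarrow0$, with $1/n\le\gamma_n\le1$, that have the following property. For every set $B'$ of nonempty histories, a.e. on $Z\cap\{\sigma^{B'}<\infty\}$,*

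$$I_n+N_n^{B'\setminus B}<n\gamma_n\quad\text{for infinitely many }n.$$

PROOF. On $Z$, let $\tau_k$ be the least $n\ge k$ with $I_n\le n/k$. Put $\psi^B=\limsup_kN_{\tau_k}^B/\tau_k$.

We first show that some negligible set maximizes $\int_Z\psi^B\,d\mu$. Take a maximizing sequence $B_i$. Deleting finitely many histories from $B_i$ does not change $\psi^{B_i}$, so we may assume that $\mu(\sigma^{B_i}>2^{-i})\le2^{-i}$. By the Borel–Cantelli lemma, $B=\bigcup_iB_i$ is negligible. It is a maximizer because $\psi^B\ge\psi^{B_i}$ for all $i$.

If $B'$ is negligible, maximality gives $\psi^{B\cup B'}=\psi^B$ a.e. on $Z$. On the other hand,

$$\psi^{B\cup B'}\ge\psi^B+\liminf_kN_{\tau_k}^{B'\setminus B}/\tau_k.$$

Since $I_{\tau_k}/\tau_k\to0$, we obtain, a.e. on $Z$,

$$\liminf_n\,(I_n+N_n^{B'\setminus B})/n=0.\tag{8}$$

For arbitrary $B'$ and an integer $M$, retain only those $xa\in B'$ for which $\mu(x)>0$ and $\sigma^{B'}_{|x|+1}\le M$ on $[x]$. The retained set is negligible. On almost every path with $\sigma^{B'}\le M$, it contains the same histories $\omega^{j-1}a$ as $B'$ does. Thus (8) holds a.e. on $Z\cap\{\sigma^{B'}<\infty\}$ for every $B'$.

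It remains to find a rate that does not depend on $B'$. For integers $k\ge1$ and $l\ge m\ge1$, put

$$F_{k,m,l}(B')=\mu\bigl(Z\cap\{\sigma_l^{B'}\le k\}\cap\{I_n+N_n^{B'\setminus B}\ge n/k\text{ for all }m\le n\le l\}\bigr).$$

The sets $B'$ form a compact space in the product topology. The function $F_{k,m,l}$ depends only on the members of $B'$ of length at most $l$, so it is continuous. By (8) it decreases pointwise to 0 as $l\to\infty$. By Dini's theorem the convergence is uniform.

We may therefore choose $1=n_1<n_2<\cdots$ such that $F_{k,n_k,n_{k+1}-1}(B')\le2^{-k}$ for all $B'$. Let $\gamma_n=1/k$ on $[n_k,n_{k+1})$. By the Borel–Cantelli lemma, a.e. on $Z\cap\{\sigma^{B'}<\infty\}$, all but finitely many of these intervals contain an $n$ with the required property. □

PROPOSITION 3. *For every $\mu$ there is an accommodating prior $\tilde\mu$ with the following property. If a prior $\lambda$ is a grain of $\tilde\mu$, then (2) with $\varepsilon=1/100$ fails on almost every path of zero entropy.*

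PROOF. Take $B$ and $\gamma_n$ from Lemma 3. Let $Q\subseteq\mathbb N$ be the set with counting function $Q(n)=\lfloor\gamma_1+\dots+\gamma_n\rfloor$. Then

$$Q(n)\to\infty,\qquad Q(n)=o(n),\qquad n\gamma_n\le Q(n)+1.$$

Define the forecasts of $\tilde\mu$ arbitrarily after $\mu$-null histories, and otherwise as follows. For $n\in Q$, let $\tilde\mu_n=\frac12\mu_n+\frac12\mathbf 1_a$, where $a$ is a least likely symbol under $\mu_n$. For $n\notin Q$, multiply $\mu_n(a)$ by $e^{-n^2}$ whenever $\omega^{n-1}a\in B$, and normalize. This defines a prior. Since $B$ is negligible, the normalizing factors a.s. tend to 1, and $\tilde\mu_n(\omega_n)\ge\mu_n(\omega_n)$ for all large $n\notin Q$.

For $n\in Q$ we have $\tilde\mu_n\ge\mu_n/2$ and $\|\tilde\mu_n-\mu_n\|\ge1/4$. With Lemma 1(ii), this gives

$$Q(n)/16-C\le L_n(\tilde\mu)\le Q(n)\log2+C\quad\text{a.s.}\tag{9}$$

In particular, $\tilde\mu$ accommodates $\mu$.

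Let $\lambda$ be as in the statement, let $\varepsilon=1/100$, and let $W$ be the set of paths in $Z$ on which (2) holds. Put

$$B'=\{xa:\mu(x)>0,\ \lambda(a\mid x)>(1+\varepsilon)\mu(a\mid x)\}.$$

All that follows holds a.e. on $W$. By (F1), $\sigma^{B'}<\infty$.

By (2) and (9), $\tilde\mu(\omega^{j-1})\le C\mu(\omega^{j-1})\le C2^j\lambda(\omega^{j-1})$. Since $\lambda$ is a grain, it follows that $\lambda_j\le C2^j\tilde\mu_j$. Hence, for $j\notin Q$,

$$s_j:=\lambda_j\{a:\omega^{j-1}a\in B\}\le C2^je^{-j^2},$$

and these numbers are summable.

Let $u_j=(1-\lambda_j(\omega_j)/\mu_j(\omega_j))^+$, so that $u_j\le\varepsilon$ for large $j$. Call $j$ *ordinary* if $j\notin Q$ and no history $\omega^{j-1}a$ belongs to $B'\setminus B$. For ordinary $j$,

$$\mu_j(\omega_j)-\lambda_j(\omega_j)=\sum_{a\ne\omega_j}(\lambda_j(a)-\mu_j(a))\le\varepsilon(1-\mu_j(\omega_j))+s_j.$$

Consequently, for large ordinary $j$,

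$$u_j\le2\varepsilon(1-\mu_j(\omega_j))+2s_j.$$

This follows from the preceding display if $\mu_j(\omega_j)\ge1/2$, and from $u_j\le\varepsilon$ otherwise.

At most $Q(n)+N_n^{B'\setminus B}$ of the first $n$ periods are not ordinary. Also, $\sum_{j\le n}(1-\mu_j(\omega_j))\le I_n$, and $-\log(1-u)\le2u$ for $0\le u\le1/2$. Summing, we obtain

$$L_n(\lambda)\le C+2\varepsilon Q(n)+4\varepsilon\bigl(I_n+N_n^{B'\setminus B}\bigr).$$

By Lemma 3, $L_n(\lambda)\le C+6\varepsilon Q(n)$ infinitely often. But (1) and (9) give $L_n(\lambda)\ge Q(n)/16-C$. Since $6\varepsilon<1/16$ and $Q(n)\to\infty$, we conclude that $\mu(W)=0$. □

PROOF OF THEOREM 1. Proposition 1 with $G=\Omega$, followed by Lemma 2, shows that (i) implies (iii). Clearly (iii) implies (ii). If (i) fails, the prior of Proposition 3 accommodates $\mu$ and is not diffused around it. □

PROOF OF COROLLARY 1. A countable mixture of vanishing perturbations is diffused. A diffused prior accommodates $\mu$, as Lehrer and Smorodinsky (1996a) showed: by (1), $\limsup L_n(\tilde\mu)/n\le-\log(1-\varepsilon)$ for every $\varepsilon\in(0,1)$, and $L_n(\tilde\mu)$ is bounded below.

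Now let $\tilde\mu$ accommodate $\mu$. By Theorem 1 it has a grain $\lambda^1$ of weight $3/4$ that is a vanishing perturbation. The probability measure $\tilde\mu^1=2\tilde\mu-\lambda^1$ is at least $\frac23\tilde\mu$, so it too accommodates $\mu$. Repeating the argument gives

$$\tilde\mu=\sum_{i\le m}2^{-i}\lambda^i+2^{-m}\tilde\mu^m,$$

where every $\lambda^i$ is a vanishing perturbation. Let $m\to\infty$. □

PROOF OF THEOREM 2. Clearly (ii) implies (i). If a grain $\lambda$ weakly merges to $\mu$, then $\lambda_n(\omega_n)/\mu_n(\omega_n)\to1$ on almost every mild path. There $L_n(\lambda)=o(n)$, and (iii) follows from (1) and Lemma 1(ii). The same observation, applied to the prior of Proposition 3, proves the last assertion of the theorem.

Assume (iii), and let $G$ be the set of mild paths. Let $\nu'$ be given by Proposition 1 and $\nu''$ by Proposition 2. After a history $x$ with $\mu(x)>0$, let $\nu$ use the forecast of $\nu'$ if $\mu(G\mid x)>1/2$, and that of $\nu''$ otherwise. Then $\nu$ is a prior. By Lévy's zero-one law, it imitates $\nu'$ a.e. on $G$ and $\nu''$ a.e. outside $G$. Hence $\tilde\mu$ dominates $\nu$ along almost every path, and by Lemma 1(iii) $\nu$ weakly merges to $\mu$. Lemma 2 and Lemma 1(iii) now give (ii). □

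PROOF OF THEOREM 3. Let $\lambda$ be any prior, and consider the event $\limsup\operatorname{err}_n(\lambda)/d_n<\infty$. With $c$ the constant of nondegeneracy,

$$\operatorname{err}_n(\lambda)\ge c\log(1/\lambda_n(a))-\log K.$$

So on this event the numbers $\lambda_n(a)$ are bounded away from zero, and $|\log(\mu_n(a)/\lambda_n(a))|\le C\|\lambda_n-\mu_n\|$.

The increment $L_n(\lambda)-L_{n-1}(\lambda)$ has conditional mean $\operatorname{err}_n(\lambda)$. By Pinsker's inequality, $2\|\lambda_n-\mu_n\|^2\le\operatorname{err}_n(\lambda)$, its conditional second moment is at most $Cd_n$ on this event. Since $\sum_nd_n/D_n^{4/3}<\infty$, (F2) gives, a.e. on the event,

$$L_n(\lambda)=\sum_{j\le n}\operatorname{err}_j(\lambda)+o(D_n^{2/3}).\tag{10}$$

Part (i) follows from (1) and (10).

For (ii), note that $r\ge0$ by Lemma 1(ii). Put $r_n=\tan\mathbb E(\arctan r\mid\omega^{n-1})$. These variables are finite and nonnegative, and $r_n\to r$ a.s. Hence

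$$\frac1{D_n}\Bigl(L_n(\tilde\mu)-\sum_{j\le n}r_jd_j\Bigr)^++D_n^{-1/3}\to0\quad\text{a.s.}$$

By (F3) there are $\eta_n\downarrow0$ such that a.s., for all large $n$,

$$L_n(\tilde\mu)+D_n^{2/3}\le\sum_{j\le n}r_jd_j+\eta_nD_n\le\sum_{j\le n}(r_j+\eta_j)d_j.\tag{11}$$

On the segment from $\mu_n$ to a point mass, the error varies continuously from 0 to $\infty$. So there is a prior $\nu$ with $\operatorname{err}_n(\nu)=(r_n+\eta_n)d_n$ for all $n$. By (10) and (11), a.s. $L_n(\nu)\ge L_n(\tilde\mu)$ for all large $n$. By Lemma 1(iv), Lemma 2 applies. Let $\lambda$ be the grain that it provides.

Where $\lambda$ imitates $\nu$, we have $\operatorname{err}_n(\lambda)/d_n\to r$. This settles the case $\mu\perp\tilde\mu$. If $d_n\equiv1$, then on almost every remaining path $\operatorname{err}_n(\lambda)\to0$, by Lemma 1(iii) and nondegeneracy. On these paths $r=0$ by part (i). □

**4. One grain for many measures.** An agent who does not know the truth needs a grain that works for every $\mu$ in some set $\mathcal M$. This requires $\mathcal M$ to be *learnable*: some measure $\rho$ must weakly merge to all its members. Noguchi (2015) characterizes these sets. If the members are nondegenerate, Theorem 2 also requires $\tilde\mu$ to accommodate each of them. The two requirements together are not sufficient.

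EXAMPLE 3. Let $A=\{-1,1\}$. For $k\ge1$, let $y_k$ be the mean of the symbols in the periods $J_k=\{2^k+1,\dots,2^k+k\}$, and let $m_k=2^k+k+1$. The prior $\tilde\mu$ forecasts $1/2$, except that at period $m_k$ it gives the symbol 1 probability $\frac12\exp(-2^k|y_k|)$.

For a sequence $\theta_k\in[0,1/2]$ tending to zero, let $\mu^\theta$ be the law of independent symbols with mean $\theta_k$ on $J_k$ and mean zero elsewhere. These measures are nondegenerate, and the fair coin weakly merges to all of them. By Hoeffding's inequality, $\mu^\theta$-a.s. $|y_k-\theta_k|\le k^{-1/3}$ for all large $k$. Hence

$$L_n(\tilde\mu)\le\sum_{k:\,2^k<n}(k+2^k|y_k|)=o(n),$$

and $\tilde\mu$ accommodates every $\mu^\theta$.

Suppose that a grain $\lambda$ weakly merges to all of them. Then $\log(2^n\lambda(\omega^n))=o(n)$ almost surely under the fair coin, and hence under every $\mu^\theta$ with finitely supported $\theta$. Choose inductively $k_2<k_3<\cdots$ with $k_i\ge(2i)^3$, setting $\theta_{k_i}=1/i$ and all other $\theta_k=0$. Take $k_i$ so large that

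$$\lambda(\omega^n)\ge2^{-n}e^{-n/(4i)}\quad\text{at }n=2^{k_i}\tag{12}$$

has $\mu^\theta$-probability at least $1-2^{-i}$. This is possible because that probability depends only on the $\theta_k$ with $k<k_i$.

Write $k=k_i$ and $n=2^k$. Under the resulting $\mu^\theta$, almost surely for all large $i$, (12) holds and $y_k\ge1/(2i)$. Since the true transition probabilities are at least $1/4$, weak merging also gives $\lambda(\omega^{m_k})\ge5^{-k-1}\lambda(\omega^n)$. For infinitely many $i$ we have $\omega_{m_k}=1$, and then

$$\tilde\mu(\omega^{m_k})\le2^{k-1}2^{-m_k}e^{-n/(2i)}\le2^{-n}e^{-n/(2i)}.$$

Along these $i$, the ratio $\lambda(\omega^{m_k})/\tilde\mu(\omega^{m_k})$ is at least $5^{-k-1}\exp(2^k/(4i))$, which tends to infinity. So $\lambda$ cannot be a grain.

The example exploits arbitrarily slow accommodation. The two requirements do suffice if there is a common rate, or if an arbitrarily small error is tolerated.

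THEOREM 5. *Let $\mathcal M$ be a learnable set of nondegenerate measures, each accommodated by $\tilde\mu$.*

(i) *For every $\delta$ and every $\varepsilon>0$ there is a grain $\lambda$ of $\tilde\mu$, of weight $1-\delta$, such that $\limsup\|\lambda_n-\mu_n\|\le\varepsilon$ $\mu$-a.s. for every $\mu\in\mathcal M$.*

(ii) *Suppose that there is $g(n)=o(n)$ such that, for every $\mu\in\mathcal M$, $\mu$-a.s. $L_n(\tilde\mu)\le g(n)$ for all large $n$. Then for every $\delta$ some grain of weight $1-\delta$ weakly merges to every $\mu\in\mathcal M$.*

PROOF. Assume that $\mathcal M$ is nonempty, and let $\rho$ weakly merge to its members. Both $\rho$ and $\tilde\mu$ are positive on all histories. In case (i), put $\varepsilon_n=\min\{\varepsilon,1/2\}$. In case (ii), assume $g\ge1$ and put

$$\varepsilon_n=\min\Bigl\{1/2,\ \sup_{m\ge n}(g(m)/m)^{1/4}\Bigr\}.$$

In both cases $\varepsilon_n$ is nonincreasing, $n\varepsilon_n^2\to\infty$, and $L_n(\tilde\mu)=o(n\varepsilon_n^2)$ almost surely under each $\mu\in\mathcal M$. It suffices to find a grain with $\limsup\|\lambda_n-\mu_n\|\le\lim\varepsilon_n$. Below, $\mu$ is an arbitrary member of $\mathcal M$, and none of the objects constructed depends on it.

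*Step 1: a measure to imitate.* Fix two distinct symbols $a'$ and $a''$. The distributions $(1-\varepsilon_n)\rho_n+\varepsilon_n\mathbf 1_{a'}$ and $(1-\varepsilon_n)\rho_n+\varepsilon_n\mathbf 1_{a''}$ are at distance $\varepsilon_n$ from each other. Let $\nu_n$ be one of them whose distance from $\tilde\mu_n$ is at least $\varepsilon_n/2$. By Lemma 1(ii) and the triangle inequality,

$$L_n(\nu)+L_n(\tilde\mu)\ge\frac12\sum_{j\le n}\|\nu_j-\tilde\mu_j\|^2-C\ge n\varepsilon_n^2/8-C.$$

Hence $L_n(\nu)-L_n(\tilde\mu)\to\infty$. By Lemma 1(iv), $\tilde\mu$ dominates $\nu$ along almost every path.

Put $R(x)=\nu(x)/\tilde\mu(x)>0$. Let $M(x)$ be the least integer that is at least $R(ya)$ for every prefix $y$ of $x$, including $x$ itself, and every $a\in A$. Then $M(\omega^n)$ is a.s. eventually constant.

*Step 2: a test of the prior.* Let $\Delta_n=\|\rho_n-\tilde\mu_n\|$ and $S_n=\{a:\rho_n(a)>\tilde\mu_n(a)\}$. For $k\ge1$, put $\beta_k=1/(8k)$ and

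$$X_n^k=\begin{cases}1+\beta_k\bigl(\mathbf 1\{\omega_n\in S_n\}-\tilde\mu_n(S_n)\bigr)&\text{if }\Delta_n\ge1/k,\\1&\text{otherwise.}\end{cases}$$

Then $T(\omega^n)=\sum_k2^{-k}\prod_{j\le n}X_j^k$ is a positive $\tilde\mu$-martingale. Since $|X_n^k-1|\le\Delta_n/8$, on every path

$$|T(\omega^n)/T(\omega^{n-1})-1|\le\Delta_n/8.\tag{13}$$

Fix $k$. Since $\rho$ weakly merges to $\mu$, a.s. $\mu_n(S_n)-\tilde\mu_n(S_n)\ge1/(2k)=4\beta_k$ for all large $n$ with $\Delta_n\ge1/k$. For these $n$, the inequality $1/(1+u)\le1-u+2u^2$, valid for $|u|\le1/2$, gives

$$\mathbb E(1/X_n^k\mid\omega^{n-1})\le1-2\beta_k^2.$$

By Lemma 1(i), $\prod_{j\le n}X_j^k\to\infty$ on almost every path that has infinitely many such $n$. Therefore

$$\Delta_n\to0\quad\text{on almost every path along which }T\text{ is bounded.}\tag{14}$$

*Step 3: the grain.* Put $h(\varnothing)=1-\delta$. Given $h(x)\in(0,1)$, define $h$ on the successors of $x$ by the first of the following rules that applies.

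(a) If $h(x)/R(x)\le1/(2M(x))$, put $h(xa)=h(x)R(xa)/R(x)$ for all $a$.

(b) If $h(x)\le1/4$, let $a^*$ minimize $\tilde\mu(a\mid x)$, and put

$$h(xa^*)=\min\{h(x),\ R(xa^*)/(2M(xa^*))\}.$$

Give the other successors the common value required by (3).

(c) Otherwise, put $1-h(xa)=(1-h(x))\,T(xa)/T(x)$ for all $a$.

Each rule respects (3) and keeps $h$ in $(0,1)$. Under (a) the new values are positive and at most $1/2$. Under (b) the common value lies in $[h(x),2h(x)]$, since $\tilde\mu(a^*\mid x)\le1/2$. Under (c), (13) gives $0<1-h(xa)\le\frac34\cdot\frac98<1$. Let $\lambda$ be the grain defined by (4).

Suppose that (a) is used infinitely often along $\omega$. Then it is used after $M(\omega^n)$ has become constant. Since (a) preserves $h/R$, it is used at every later period. So $\lambda$ imitates $\nu$, and $\limsup\|\lambda_n-\mu_n\|\le\lim\varepsilon_n$.

Suppose instead that (a) is used finitely often. A use of (b) is followed by a use of (a) whenever $a^*$ occurs, and the conditional probability of $a^*$ is bounded away from zero. By (F1), on almost every such path (b) too is used only finitely often. Eventually, then, $h>1/4$ and $1-h$ is a fixed positive multiple of $T$. So $T$ is bounded, and $\Delta_n\to0$ by (14). By (13), for all large $n$ and every $a$,

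$$\left|\frac{\lambda_n(a)}{\tilde\mu_n(a)}-1\right|=\left|\frac{h(\omega^{n-1}a)}{h(\omega^{n-1})}-1\right|\le\frac{3\Delta_n}8.$$

Hence $\|\lambda_n-\mu_n\|\le\|\lambda_n-\tilde\mu_n\|+\Delta_n+\|\rho_n-\mu_n\|\to0$. □
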